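# Adaptive estimation for d-dimensional anisotropic classes from one fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on $[0,1]^d$ is observed at $n$ points chosen in advance, with Gaussian noise of unknown level $\sigma\ge0$. It belongs to an unknown anisotropic Hölder, Sobolev or Nikol'skii class. Its smoothness is measured in $L_q$, has order at most $R$ in each direction, and has effective order larger than $1/q$. We construct a design depending only on $n$ and $d$. For each $R$ and each loss $L_p$, $1\le p\le\infty$, we give an estimator whose risk is within a constant factor of the minimax risk of a statistician who knows the class and chooses the design for it. This holds for all $\sigma$ if $p=\infty$ or $q\ge p$, and for all $p$ and $q$ if $\sigma=0$. In particular, these classes can be recovered universally from function values with no logarithmic loss.

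**Key Words:** anisotropic class, adaptive estimation, fixed design, uniform norm, universal sampling recovery, expander graph.

## 1 Introduction

A function of several variables may be smooth in some directions and rough in others, and one seldom knows which. We study the cost of this ignorance when the function can be measured at only $n$ points. We choose a design $x_1,\dots,x_n\in[0,1]^d$, repetitions allowed, and observe

$$Y_l=f(x_l)+\sigma\xi_l,\qquad l=1,\dots,n,\tag{1}$$

where the $\xi_l$ are independent $\mathcal N(0,1)$ variables. The level $\sigma\ge0$ is unknown and may depend on $n$. The case $\sigma=0$ is that of a deterministic computer experiment.

Fix an integer $R\ge1$. For $q\in[1,\infty]$, $\beta\in(0,R]^d$ and $L\in(0,\infty)^d$, let $\Sigma=\Sigma_q(\beta,L)$ be the set of continuous functions on $[0,1]^d$ such that

$$\|\Delta_{h,i}^{r_i}f\|_q\le L_ih^{\beta_i},\qquad h>0,\quad i=1,\dots,d.$$

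Here $\Delta^r_{h,i}$ is the difference of order $r$ and step $h$ in the $i$th variable, and the norm is taken where it is defined. The $r_i$ are any integers in $[\beta_i,R]$, and our results are uniform in this choice. These classes include the anisotropic Hölder and Nikol'skii classes and contain the Sobolev balls. Put $\overline\beta=(\sum_i1/\beta_i)^{-1}$. For $p\in[1,\infty]$, our benchmark is

$$\mathcal R_n(\Sigma,\sigma)=\inf_{x_1,\dots,x_n}\ \inf_{\theta_n}\ \sup_{f\in\Sigma}\mathbb E_f\|\theta_n-f\|_p,$$

where both the design and the estimator $\theta_n$ may depend on $\Sigma$ and $\sigma$. We look for one design and one estimator $\hat f$ such that

$$\sup_{f\in\Sigma}\mathbb E_f\|\hat f-f\|_p\le C\,\mathcal R_n(\Sigma,\sigma)\tag{2}$$

over the whole scale of classes.

In the white noise model, Bertin (2005) showed that not knowing $\beta$, within a finite subset of $(0,1]^d$, costs only an explicit constant in sup-norm. The classes are not nested, so she compared two kernel estimators through the convolution of their kernels, following Lepski and Levit (1998). Related comparisons are used by Kerkyacharian et al. (2001), Goldenshluger and Lepski (2011) and Lepski (2015). They rely on the fact that smoothing operators with different bandwidths commute. On a design this property is lost. When the noise is small, the relevant windows have volume of order $1/n$, and the intersection of two windows of different shapes usually contains no observation.

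For $\sigma=0$, the question is known as universal sampling recovery. Temlyakov (1988) proved that a linear space which serves all anisotropic classes must have a dimension larger by a factor $(\log n)^{d-1}$. Temlyakov (2018, 2023) found one set of $n$ points for which the best of a list of fits has the optimal order in sup-norm. However, that fit is selected by evaluating its true error (formula (2.3) of the latter paper), which requires values of $f$ outside the design. Sparse recovery gives methods that use the samples only, at the price of logarithms; see Jahn et al. (2023) and Dai and Temlyakov (2023). In this way Adcock and Gupta (2026) obtained, for periodic anisotropic Sobolev classes and $p=q=2$, the optimal rate with $n$ replaced by $n/(\log^3n\,\log\log n)$.

We prove (2) for $\overline\beta\ge1/q+\varepsilon$, with $C=C(d,R,p,\varepsilon)$, under the condition

**(H)** $\quad p=\infty$, or $q\ge p$, or $\sigma=0$.

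For a fixed class, both sides of (2) are then of order

$$n^{-\alpha}+\Big(\frac{\sigma^2\ell_n}{n}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad \alpha=\overline\beta-\Big(\frac1q-\frac1p\Big)_+,\tag{3}$$

uniformly in $\sigma\le1$. Here $\ell_n=1$ if $p<\infty$ and $\ell_n=\log n$ if $p=\infty$.

The main work is the construction of the design. For $p<\infty$ we twist the points of Halton (1960) so that the incidence graph between any two anisotropic partitions contains, on each cell of their common coarsening, an expander of the type found by Margulis (1973). The spectral gap replaces commutation. This argument does not reach the sup-norm. For that case we build paths of design points along which the approximation errors are summable and the noise averages out.

## 2 Main results

The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $d,R,p$, and on $\varepsilon$ where it appears. We suppose that $n\ge n_0(d,R,p)$. Norms of functions are taken on $[0,1)^d$, and $|y|$ is the Euclidean norm of a data vector $y$.

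### 2.1 Partitions and rates

Let $\pi_i$ be the $i$th prime. Put $b_i=\pi_i^2$ if $p<\infty$, and $b_i=2$ if $p=\infty$.

A *shape* is a vector $s\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. It defines a partition of $[0,1)^d$ into $D_s=\prod_ib_i^{s_i}$ half-open boxes of sides $b_i^{-s_i}$, called $s$-*cells*. We write $x\sim_sy$ if $x$ and $y$ lie in the same $s$-cell. The shapes $s\wedge t$ and $s\vee t$ are the coordinatewise minimum and maximum. For an integer $k$ we write $s+k=(s_1+k,\dots,s_d+k)$.

Let $\mathcal P_s$ be the space of functions which, on each $s$-cell, are polynomials of degree less than $R$ in each variable. Let $\mathcal C_s$ be its subspace of piecewise constant functions. Denote by $\operatorname{osc}_sg(x)$ the oscillation of $g$ on the $s$-cell of $x$, and put

$$\|g\|_{(s)}=\|g\|_p+\sum_{k\ge0}\|\operatorname{osc}_{s+k}g\|_p .$$

The stochastic error in dimension $D$ is measured by

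$$\lambda(D)=\sqrt{D/n}\quad(p<\infty),\qquad\lambda(D)=\sqrt{D\log(2D)/n}\quad(p=\infty).$$

To a class $\Sigma_q(\beta,L)$ we associate shapes $s^0=0,s^1,s^2,\dots$ as follows. Given $s^j$, put

$$B_j=\max_iL_ib_i^{-\beta_is_i^j},$$

and obtain $s^{j+1}$ by adding 1 to a coordinate which attains this maximum. Define

$$D_j=D_{s^j},\qquad a_j=B_jD_j^{(1/q-1/p)_+},\qquad\psi_n(\Sigma,\sigma)=\min_{j:\,D_j\le n}\{a_j+\sigma\lambda(D_j)\}.$$

### 2.2 The design

We identify a function with the vector of its values on a list of points whenever a seminorm on such vectors is applied to it.

**Proposition 1.** *There are $c_0=c_0(d)>0$ and two lists $X'$, $X''$ of at most $n/3$ points each, depending only on $n$ and $d$, with the following property. Let $X=X'$ if $p<\infty$ and $X=X''$ if $p=\infty$. For all shapes $s,t$ with $D=\max(D_s,D_t)\le c_0n$, there is a seminorm $T_{s,t}=T_{t,s}$ on $\mathbb R^X$ such that:*

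*(a) $T_{s,t}(g)\le C\|g\|_{(s)}$ for every bounded measurable $g$;*

*(b) $\|u\|_p\le T_{s,t}(u)$ for every $u\in\mathcal C_s+\mathcal C_t$;*

*(c) $\mathbb E\,T_{s,t}(\xi)\le C\lambda(D)$ for a standard Gaussian vector $\xi$, and $T_{s,t}(y)\le C\lambda(D)(\log 2D)^{-1/2}|y|$ for all $y$.*

The lists and the seminorms are constructed in Section 7. Our design consists of $X'$, of $X''$, and of the origin repeated until there are $n$ points. We denote by $Y$ the vector of observations on $X$, and by $\hat\sigma^2$ the sample variance of the repeated observations at the origin.

### 2.3 The estimator

Let $K$ be the integer of Lemma 4 below and $A$ the constant fixed in Section 5. Both depend only on $d,R,p$. Put

$$\mathcal S=\{s:D_{s+K}\le c_0n\},\qquad\Lambda_s=A\hat\sigma\lambda(D_{s+K}).$$

For $s\in\mathcal S$ and $P\in\mathcal P_s$, define

$$J(s,P)=\Lambda_s+\max_{t\in\mathcal S}\Big(T_{s+K,t+K}(Y-P)-\max(\Lambda_s,\Lambda_t)\Big)_+ .$$

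Let $(\hat s,\hat f)$ minimize $J$. A minimizer exists because $J(s,\cdot)$ is convex and, by Lemma 4, coercive. We break ties by a fixed order on $\mathcal S$ and then by the smallest $L_2$ norm.

Fitting through seminorms of the residuals goes back to Nemirovski (1985), and the penalized comparison is of the type used by Goldenshluger and Lepski (2011). Maillard (2025) uses a related method for densities in sup-norm.

### 2.4 A lower bound

**Theorem 1.** *Under (H), we have $\mathcal R_n(\Sigma,\sigma)\ge c\,\psi_n(\Sigma,\sigma)$.*

This bound follows from classical arguments. We include it because we need uniformity in $\beta$, $L$ and $\sigma$.

### 2.5 Upper bounds

**Theorem 2.** *For every $p\in[1,\infty]$, every $\sigma\ge0$ and every bounded measurable $f$,*

$$\mathbb E_f\|\hat f-f\|_p\le C\min_{s\in\mathcal S}\Big\{\inf_{P\in\mathcal P_s}\|f-P\|_{(s)}+\sigma\lambda(D_s)\Big\}.$$

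**Theorem 3.** *Let $p\in[1,\infty]$ and $\varepsilon>0$. For all $\sigma\ge0$ and all classes $\Sigma=\Sigma_q(\beta,L)$ with $q\in[1,\infty]$, $\beta\in(0,R]^d$, $L\in(0,\infty)^d$ and $\overline\beta\ge1/q+\varepsilon$,*

$$\sup_{f\in\Sigma}\mathbb E_f\|\hat f-f\|_p\le C\,\psi_n(\Sigma,\sigma).$$

*If moreover (H) holds, then (2) holds with $C=C(d,R,p,\varepsilon)$.*

### 2.6 Some remarks

1. The design does not depend on $p$ or $R$. The estimator depends on $p$ and $R$, but not on $q,\beta,L,\sigma$ or $\varepsilon$. For $\sigma=0$ it attains the optimal rate $n^{-\overline\beta+(1/q-1/p)_+}$ on every class with $\beta\in(0,R]^d$ and $\overline\beta>1/q$.

2. An evenly spread design is not enough. Let $d=2$, and let the design be a subgroup of order $n$ of the torus, such as a regular grid or a Fibonacci lattice. By the pigeonhole principle there is a nonzero $k\in\mathbb Z^2$ with $|k_i|\le\sqrt n$ and $k\cdot x\in\mathbb Z$ on the design. The functions
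$$cn^{-1/8}\sin(2\pi k_1x_1)\qquad\text{and}\qquad-cn^{-1/8}\sin(2\pi k_2x_2)$$
then give the same data. They belong to the unit Hölder classes with $\beta=(1/4,1)$ and $\beta=(1,1/4)$ respectively. Every estimator therefore has risk at least $cn^{-1/8}$ on one of these classes, whereas (3) is at most of order $(\log n/n)^{1/7}$. Thus the transfer to regular designs suggested by Bertin (2005, Section 2.6) needs a restriction on the smoothness.

3. If $q<p<\infty$ and $\sigma>0$, the first bound of Theorem 3 still holds, but we do not claim that it is optimal. That case calls for spatially varying partitions. We also make no claim about exact constants.

## 3 Some preliminary results

Let $\Pi_s$ be the orthogonal projection of $L_2$ onto $\mathcal P_s$. The four lemmas below are proved in Section 8.

**Lemma 1.** *For all $q\in[1,\infty]$:*

*(i) $\|\Pi_sg\|_q\le C\|g\|_q$, and $\Pi_t\Pi_s=\Pi_{s\wedge t}$.*

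*(ii) If $g\in\mathcal P_s$, then $\sup_\Omega|g|\le CD_s^{1/q}\|g1_\Omega\|_q$ for each $s$-cell $\Omega$, and $\|\operatorname{osc}_{s+k}g\|_q\le C2^{-k}\|g\|_q$ for $k\ge0$.*

*(iii) If $f\in\Sigma_q(\beta,L)$, then $\|f-\Pi_{s^j}f\|_q\le CB_j$.*

**Lemma 2.** *We have $cB_j\le B_{j+1}\le B_j$. If $s_i^j>0$, then $L_ib_i^{-\beta_is_i^j}\ge cB_j$. For $l\ge j$, we have $B_l\le CB_j(D_j/D_l)^{\overline\beta}$.*

**Lemma 3.** *If $f\in\Sigma_q(\beta,L)$ and $\overline\beta\ge1/q+\varepsilon$, then $\|f-\Pi_{s^j}f\|_{(s^j)}\le Ca_j$.*

The last lemma extends Proposition 1(b) from constants to polynomials. It explains why one design serves all orders of smoothness.

**Lemma 4.** *There is an integer $K=K(d,R,p)$ such that, whenever $D_{s+K},D_{t+K}\le c_0n$,*

$$\|u\|_p\le2\,T_{s+K,t+K}(u)\qquad\text{for all }u\in\mathcal P_s+\mathcal P_t.$$

## 4 Proof of Theorem 1

Fix any design, and let $\mathcal R$ be the minimax risk for this design. Fix $j$ and write $s=s^j$. Let $\varphi\ge0$ be smooth, with compact support in $(0,1)$ and maximum 1. For an $s$-cell $\Omega$ with lower corner $y$, put

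$$\varphi_\Omega(x)=\prod_{i:\,s_i>0}\varphi\big(b_i^{s_i}(x_i-y_i)\big).$$

These functions have disjoint supports. Let $F$ be the sum of $k$ of them. Its differences in direction $i$ vanish if $s_i=0$. Otherwise,

$$\|\Delta_{h,i}^{r_i}F\|_q\le C(k/D_j)^{1/q}\min(1,hb_i^{s_i})^{r_i}\le C(k/D_j)^{1/q}(hb_i^{s_i})^{\beta_i}.$$

By Lemma 2,

$$\vartheta F\in\Sigma\qquad\text{for }0\le\vartheta\le cB_j(D_j/k)^{1/q}.\tag{4}$$

Call $\Omega$ *light* if the support of $\varphi_\Omega$ contains at most $2n/D_j$ design points. At least half of the cells are light.

If $D_j>2n$, the functions $\varphi_\Omega$ of light cells vanish on the design. We compare 0 with the function (4), using all the light cells if $q\ge p$ and a single one if $q<p$. This gives

$$\mathcal R\ge ca_j\qquad\text{if }D_j>2n.\tag{5}$$

Next we show that, for every $j$,

$$\mathcal R\ge c\min\{a_j,\sigma\lambda(D_j)\}.\tag{6}$$

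This is trivial for $\sigma=0$. Otherwise take $\vartheta=c'\min\{a_j,\sigma\lambda(D_j)\}$ with $c'$ small. Adding $\vartheta\varphi_\Omega$ to the signal, with $\Omega$ light, produces a Kullback divergence of at most $\vartheta^2n/(\sigma^2D_j)$. We use the standard bounds of Tsybakov (2009, Chapter 2).

- If $p<\infty$, then $q\ge p$ by (H), and the divergence is at most $c'^2$. Assouad's lemma, applied to the sums over subsets of light cells, gives an $L_1$ risk of at least $c\vartheta$.
- If $p=\infty$, the divergence is at most $c'^2\log(2D_j)$. The functions 0 and $\vartheta\varphi_\Omega$, with $\Omega$ light, belong to $\Sigma$ and are $\vartheta$-separated. Fano's inequality, or the two-point bound when $D_j$ is bounded, gives a risk of at least $c\vartheta$.

This proves (6). Since $\Sigma$ contains all constants, we also have $\mathcal R\ge c\sigma\lambda(1)$.

Now let $j$ be the first index such that $\sigma\lambda(D_j)\ge a_j$ or $D_{j+1}>n$. Then $D_j\le n$. If $\sigma\lambda(D_j)<a_j$, we have $D_{j+2}>2n$, and (5) gives

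$$\psi_n\le2a_j\le Ca_{j+2}\le C\mathcal R.$$

Otherwise $\psi_n\le2\sigma\lambda(D_j)$, which settles the case $j=0$. For $j\ge1$ we have $\sigma\lambda(D_{j-1})<a_{j-1}$, so (6) gives $\sigma\lambda(D_j)\le C\sigma\lambda(D_{j-1})\le C\mathcal R$. ∎

## 5 Proof of Theorem 2

Fix $s\in\mathcal S$ and $P\in\mathcal P_s$, and write $T=T_{s+K,\hat s+K}$. By Lemma 4 and the definition of $J$,

$$\begin{aligned}\tfrac12\|\hat f-P\|_p&\le T(Y-P)+T(Y-\hat f)\\&\le J(s,P)-\Lambda_s+J(\hat s,\hat f)-\Lambda_{\hat s}+2\max(\Lambda_s,\Lambda_{\hat s})\\&\le2J(s,P)+2J(\hat s,\hat f)\le4J(s,P).\end{aligned}$$

Since $\|\cdot\|_{(s+K)}\le\|\cdot\|_{(s)}$, Proposition 1(a) gives

$$J(s,P)\le\Lambda_s+C\|f-P\|_{(s)}+\zeta,\qquad\zeta=\sum_{t,t'}\Big(\sigma T_{t,t'}(\xi)-A\hat\sigma\lambda\big(\max(D_t,D_{t'})\big)\Big)_+ .$$

The sum is over the shapes with $D_t,D_{t'}\le c_0n$. We have $\mathbb E\Lambda_s\le C\sigma\lambda(D_s)$, so it remains to prove that $\mathbb E\zeta\le C\sigma/\sqrt n$. We may suppose that $\sigma>0$.

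Write $D=\max(D_t,D_{t'})$. By Proposition 1(c) and Gaussian concentration, we can fix $A$ so large that

$$\mathbb E\big(T_{t,t'}(\xi)-\tfrac A2\lambda(D)\big)_+\le C\sqrt{D/n}\;e^{-cA^2\log(2D)}\le\frac{C}{D\sqrt n}.$$

Moreover $\sum_{t,t'}D^{-1}\le(\sum_tD_t^{-1/2})^2\le C$. Hence the event $\{\hat\sigma\ge\sigma/2\}$ contributes at most $C\sigma/\sqrt n$ to $\mathbb E\zeta$.

The complementary event has probability at most $e^{-cn}$ and is independent of the noise on $X$. There are at most $C(\log n)^{2d}$ pairs $(t,t')$. By Proposition 1(c), this event contributes at most $C\sigma e^{-cn}(\log n)^{2d+1}\le C\sigma/\sqrt n$. ∎

## 6 Proof of Theorem 3

Let $j$ attain the minimum defining $\psi_n$. Each step multiplies $D_j$ by at least 2, so there is $j'\le j$ with $j-j'\le C$ and $s^{j'}\in\mathcal S$. By Lemma 2, $a_{j'}\le Ca_j$. Theorem 2 and Lemma 3 bound the risk by

$$C\{a_{j'}+\sigma\lambda(D_{j'})\}\le C\psi_n.$$

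Under (H), Theorem 1 then gives (2).

To obtain (3), fix the class. Lemma 2 bounds $B_jD_j^{\overline\beta}$ from above, and the inequalities $b_i^{s_i^j}\ge(L_i/B_j)^{1/\beta_i}$ bound it from below. Thus $a_j$ is of order $D_j^{-\alpha}$, and minimizing over $D_j\le n$ gives (3). ∎

## 7 Proof of Proposition 1

### 7.1 The case $p<\infty$

**• The list $X'$**

Let $z=(z_1,z_2)\in\mathbb N^2$, with expansions $z_1=\sum_kz_{1,k}\pi_i^k$ and $z_2=\sum_kz_{2,k}\pi_i^k$ in base $\pi_i$. Put

$$\phi_i(z)=\sum_{k\ge0}(z_{1,k}+\pi_iz_{2,k})\,b_i^{-k-1}.$$

The first $k$ digits of $\phi_i(z)$ in base $b_i$ encode $z$ modulo $\pi_i^k$. Let

$$G_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad G_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad G_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},$$

and let $M$ be the largest integer with $3^d(2M)^2\le n/3$. The list $X=X'$ consists of the points

$$x(\iota,z)=\big(\phi_1(G_{\iota_1}z),\dots,\phi_d(G_{\iota_d}z)\big),\qquad\iota\in\{0,1,2\}^d,\quad z\in\{0,\dots,2M-1\}^2.$$

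Put $m_s=\prod_i\pi_i^{s_i}$, so that $D_s=m_s^2$. For $c_0$ small enough, the shapes under consideration satisfy $m_s,m_t\le M$.

By the Chinese remainder theorem, the $s$-cells are labelled by $\Gamma=(\mathbb Z/m_s)^2$. The cell of $(\phi_1(z^1),\dots,\phi_d(z^d))$ has the label which is congruent to $z^i$ modulo $\pi_i^{s_i}$ for every $i$. For fixed $\iota$, the label of $x(\iota,z)$ is a bijective function of $z$ modulo $m_s$. Consequently,

$$\text{each $s$-cell contains a proportion of $X$ between }\frac1{4D_s}\text{ and }\frac9{4D_s}.\tag{7}$$

Let $\|\cdot\|_{p,X}$ be the $L_p$ norm for the uniform probability on $X$. By (7), it is equivalent to $\|\cdot\|_p$ on $\mathcal C_s$. Also, for every bounded measurable $g$,

$$\|g\|_{p,X}\le C\big(\|g\|_p+\|\operatorname{osc}_sg\|_p\big).\tag{8}$$

Let $E_s$ be the operator on $\mathbb R^X$ which averages over $s$-cells.

**• The spectral gap**

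We prove that there is $\rho=\rho(d)<1$ such that

$$\|(E_tE_s-E_{s\wedge t})y\|_{2,X}\le\rho\|y\|_{2,X}.\tag{9}$$

Let $P\in\mathcal C_s$ and $\eta=\|P-E_tP\|_{2,X}$. We view $P$ also as a function on $\Gamma$, equipped with the uniform probability.

Suppose that $z\mapsto y(z)$ and $z\mapsto y'(z)$ are injections of $\{0,\dots,M-1\}^2$ into the list $X$, with $y(z)\sim_ty'(z)$. Since $E_tP$ takes the same value at these two points,

$$\sum_z|P(y(z))-P(y'(z))|^2\le CM^2\eta^2.\tag{10}$$

Each residue modulo $m_s$ occurs at least $(M/2m_s)^2$ times in this sum. We use (10) twice, for $k=1,2$.

First take $y(z)=x(0,z)$ and $y'(z)=x(0,z+m_te_k)$, where $e_1,e_2$ is the basis of $\mathbb Z^2$. We obtain

$$\|P(\cdot+m_te_k)-P\|_2\le C\eta.\tag{11}$$

Next let $I=\{i:s_i>t_i\}$. Take $\iota_i=k$ for $i\in I$, and $\iota_i=0$ otherwise. Define $w(z)\in\{0,\dots,m_t-1\}^2$ by

$$w(z)\equiv G_kz-z\pmod{\pi_i^{t_i}}\quad(i\in I),\qquad w(z)\equiv0\pmod{\pi_i^{t_i}}\quad(i\notin I).$$

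With $\Theta z=z+w(z)$, we have $x(\iota,z)\sim_tx(0,\Theta z)$.

The vector $w(z)$ depends only on $z$ modulo $\prod_{i\in I}\pi_i^{t_i}$, a divisor of $m_{s\wedge t}$. Modulo this number, $\Theta z\equiv G_kz$. So $\Theta z$ determines $w(z)$, and hence $z$. Thus $\Theta$ is injective and induces a permutation of $\Gamma$.

The label of $x(\iota,z)$ is $\widetilde Gz$, where $\widetilde G$ is the automorphism of $\Gamma$ which acts as $G_{\iota_i}$ modulo $\pi_i^{s_i}$. With $S_k=\widetilde G\Theta^{-1}$, inequality (10) gives

$$\|P\circ S_k-P\|_2\le C\eta.\tag{12}$$

The $(s\wedge t)$-cells correspond to the cosets of $H=m_{s\wedge t}\Gamma$. Since $\widetilde Gz\equiv\Theta z$ modulo $m_{s\wedge t}$, the map $S_k$ preserves each coset. For $h\in H$ we have $\Theta(z+h)=\Theta z+h$. We also have $\widetilde Gh=G_kh$, because $h\equiv0$ modulo $\pi_i^{s_i}$ for $i\notin I$. Therefore

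$$S_k(z+h)=S_kz+G_kh.$$

Since $m_{s\wedge t}=\gcd(m_s,m_t)$, each coset can be parametrized as $z_0+m_tv$, with $v\in(\mathbb Z/m)^2$ and $m=m_s/m_{s\wedge t}$. The maps in (11) and (12) then become

$$v\mapsto v+e_k,\qquad v\mapsto G_kv+v_k,$$

where $v_k$ depends on the coset. We apply inequality (16) of the Appendix on each coset and average. This gives $\|P-\overline P\|_2\le C\eta$ for some $\overline P\in\mathcal C_{s\wedge t}$. By (7),

$$\|P-E_{s\wedge t}P\|_{2,X}\le C\|P-E_tP\|_{2,X}.$$

For $P=E_sy-E_{s\wedge t}y$, this yields $\|E_tP\|_{2,X}^2\le(1-C^{-2})\|P\|_{2,X}^2$, which proves (9).

**• The seminorms for $1<p<\infty$**

For $k\ge1$, the operator

$$(E_sE_t)^k-E_{s\wedge t}=(E_sE_t-E_{s\wedge t})^k$$

has norm at most $\rho^k$ in $L_2(X)$, and at most 2 in $L_1(X)$ and $L_\infty(X)$. By interpolation, its norm in $L_p(X)$ decreases geometrically in $k$. Summing the Neumann series gives

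$$\|P\|_{p,X}\le C\|P-E_sE_tP\|_{p,X}\qquad\text{if }E_{s\wedge t}P=0.$$

Write $u\in\mathcal C_s+\mathcal C_t$ as $P+Q$, with $P\in\mathcal C_s$, $Q\in\mathcal C_t$ and $E_{s\wedge t}P=0$. Then

$$P-E_sE_tP=E_su-E_sE_tu,\qquad Q=E_tu-E_tP.$$

Using (7), we find a constant $C_1$ such that

$$\|u\|_p\le\|P\|_p+\|Q\|_p\le C_1\big(\|E_su\|_{p,X}+\|E_tu\|_{p,X}\big).\tag{13}$$

Define $T_{s,t}(y)=C_1(\|E_sy\|_{p,X}+\|E_ty\|_{p,X})$. Property (b) is (13), and (a) follows from (8). For (c), each value of $E_s\xi$ is Gaussian with variance at most $CD/n$. Moreover, with $\bar p=\max(p,2)$,

$$\|E_sy\|_{p,X}\le CD^{1/2-1/\bar p}\|E_sy\|_{2,X}\le C\lambda(D)D^{-1/\bar p}|y|.$$

The same bounds hold for $E_t$, and (c) follows.

**• The seminorms for $p=1$**

Let $P\in\mathcal C_s$ and $Q\in\mathcal C_t$. Apply (13) with exponent 2 to $1_{\{P>a\}}-1_{\{Q>a\}}$, which takes its values in $\{-1,0,1\}$. Squaring and integrating over $a\in\mathbb R$ gives

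$$\|P-Q\|_1\le C_2\|P-Q\|_{1,X}.$$

Take a $1/2$-net $\mathcal U$ of the unit sphere of $(\mathcal C_s+\mathcal C_t,\|\cdot\|_{1,X})$, with at most $5^{2D}$ elements. In the spirit of Yatracos (1985), put

$$T_{s,t}(y)=2C_2\max_{u\in\mathcal U}\Big|\frac1{\#X}\sum_{x\in X}y(x)\operatorname{sign}u(x)\Big|.$$

Property (b) follows from the choice of $\mathcal U$. The bound $T_{s,t}(y)\le2C_2\|y\|_{1,X}$ gives (a) and the second part of (c). The first part of (c) is the usual bound for the maximum of $5^{2D}$ Gaussian variables of variance at most $C/n$.

### 7.2 The case $p=\infty$

Now $D_s=2^{|s|}$, where $|s|=\sum_is_i$. Let $\mathbb D$ be the set of points of $[0,1)^d$ with terminating binary expansions. The relation $x\sim_sy$ means that, for each $i$, the first $s_i$ digits of $x_i$ and $y_i$ agree. Constants in this subsection depend only on $d$. We use three tools.

*Nets.* By Sobol' (1967), there is an integer $\tau=\tau(d)$ with the following property. For each $m\in\mathbb N$, some set $N_m\subset\mathbb D$ has exactly $2^{m+\tau-|s|}$ points in every $s$-cell with $|s|\le m$. For real $m\ge0$, put $N_m=N_{\lfloor m\rfloor}$. Thus a point of $N_m$ can be found with any prescribed leading digits, if there are at most $m$ of them in all.

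*Merging.* Given an infinite word in the letters $\mathsf u,\mathsf v,\mathsf w$, we merge numbers $u,v,w$ by writing the digits of each one, in order, at the positions of its letter. This is a variant of digit interlacing (Dick, 2008). For $u,v\in\mathbb D$, let $\langle u,v\rangle$ be their coordinatewise merge along $\mathsf{uvuv}\cdots$. Then $\langle u,v\rangle\sim_{2s}\langle u',v'\rangle$ if and only if $u\sim_su'$ and $v\sim_sv'$.

*Zooming.* Let $o$ be a shape. Erasing the first $o_i$ digits of each coordinate maps any $o$-cell of $\mathbb D$ bijectively onto $\mathbb D$, and turns $\sim_{s+o}$ into $\sim_s$. Given a finite weighted set, we can choose an $o$-cell which carries at most a fraction $2^{-|o|}$ of its weight.

The first lemma connects two points when the shapes are close.

**Lemma 5.** *For integers $m\ge0$ and $\ell\ge1$, there is $W\subset\mathbb D$ with $\#W\le C\ell^d2^m$ and the following property. If $|s|\le m$, $\max_i|s_i-t_i|\le\ell$ and $x\sim_{s\wedge t}x'$, then*

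$$x\sim_sy\sim_ty'\sim_sx'\qquad\text{for some }y,y'\in W.$$

*Proof.* Suppose first that $s\in2\ell\mathbb N^d$. Take all merges of two points $u,v\in N_{m/2}$ along the periodic word $\mathsf u^\ell\mathsf v^\ell\cdots$. In coordinate $i$, the positions in $(t_i,s_i]$ carry the letter $\mathsf v$, and those in $(s_i,t_i]$ carry $\mathsf u$.

By the first fact, the $s$-cells of $x$ and $x'$ prescribe the same digits of $u$. So we can choose merges $y\sim_sx$ and $y'\sim_sx'$ with the same $u$. They satisfy $y\sim_{s\wedge t}y'$, and the second fact gives $y\sim_ty'$.

In general, $s+o\in2\ell\mathbb N^d$ for some $o\in\{0,\dots,2\ell-1\}^d$. Use the construction for $m+|o|$, and zoom into an $o$-cell containing at most $C2^m$ of its points. Let $W$ be the union over $o$ of the resulting sets. ∎

When the shapes are far apart, two steps lead from any point into a small set.

**Lemma 6.** *For integers $m\ge0$ and $\gamma\ge1$, there are $V\subset U\subset\mathbb D$ with $\#U\le C2^m$, $\#V\le C2^{m-\gamma}$ and the following property. If $|s|,|t|\le m$ and $s_i-t_i\ge9\gamma$ for some $i$, then for every $x\in\mathbb D$,*

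$$x\sim_sy\sim_ty'\qquad\text{for some }y\in U,\ y'\in V.$$

*Proof.* We may suppose that $m\ge9\gamma$. Taking unions, we may also fix $i$ and ignore the requirement $V\subset U$. Consider the two words of length $\mu=8\gamma+1$

$$\mathsf E=(\mathsf{uv})^{4\gamma}\mathsf w,\qquad\mathsf F=\mathsf u^{4\gamma}\mathsf v^{4\gamma}\mathsf w.$$

For $e\in\{0,1\}$ and $u,v,w\in\mathbb D$, define $\Phi_e(u,v,w)$ by merging as follows. In the coordinates other than $i$, use the word $\mathsf{EEE}\cdots$. In coordinate $i$, the $k$th block is $\mathsf E$ if the $k$th digit of $w_i$ equals $e$, and $\mathsf F$ otherwise.

Put $m'=4\gamma m/\mu+d$. Let $U$ consist of the points $\Phi_e(u,v,w)$ with

$$e\in\{0,1\},\qquad u,v\in N_{m'},\qquad w\in N_{m/\mu+1}.$$

Define $V$ in the same way, but with $v\in N_{m'-\gamma}$. Since $2m'+m/\mu=m+2d$, these sets have the required sizes.

Suppose first that the remainder $r$ of $t_i$ modulo $\mu$ lies in $[2\gamma,6\gamma]$. Put $k_s=\lfloor s_i/\mu\rfloor+1$ and $k_t=\lfloor t_i/\mu\rfloor+1$. Since $s_i-t_i\ge\mu$, we have $k_t<k_s$, and so $k_t\mu\le s_i$.

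Let $e$ be the complement of digit number $k_t\mu$ of $x_i$. The $s$-cell of $x$ prescribes at most $m/\mu$ leading digits of $w$, of which $k_s-1$ are in coordinate $i$. Choose $w\in N_{m/\mu+1}$ with these digits, and with digit number $k_s$ of $w_i$ equal to $e$. In coordinate $i$, block $k_s$ is then $\mathsf E$ and block $k_t$ is $\mathsf F$.

A prefix of length $k$, made of complete blocks followed by part of $\mathsf E$, contains each of the letters $\mathsf u$ and $\mathsf v$ at most $4\gamma k/\mu+1$ times. Hence we can choose $u,v\in N_{m'}$ such that

$$y=\Phi_e(u,v,w)\sim_sx.$$

The first $r$ letters of $\mathsf F$ contain $\mathsf v$ only $(r-4\gamma)_+\le r/2-\gamma$ times. So the prefix of length $t_i$ in coordinate $i$ contains it at most $4\gamma t_i/\mu+1-\gamma$ times. The $t$-cell of $y$ therefore involves at most $m'-\gamma$ leading digits of $v$. Choose $v'\in N_{m'-\gamma}$ with these digits, and put $y'=\Phi_e(u,v',w)$.

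If $r\notin[2\gamma,6\gamma]$, then the remainder of $t_i+4\gamma$ lies in this interval. Use the construction for $m+4\gamma$, and zoom by $4\gamma$ digits in coordinate $i$ with the weight $1_U+2^\gamma1_V$. The union of the two constructions proves the lemma. ∎

An $(s,t)$-*path* is a finite sequence in $\mathbb D$ in which each step $z\to z'$ has a *type*, $s$ or $t$, and a *depth* $k\in\mathbb N$. This means that $z\sim_{s+k}z'$ or $z\sim_{t+k}z'$ respectively. In the next lemma, the points saved by keeping one component in a small set are spent on moving the other component at greater depth.

**Lemma 7.** *For every even $m$ there is a finite set $Z\subset\mathbb D$, with integer multiplicities $\omega(z)\ge1$ of sum at most $C2^m$, such that the following holds. If $s,t\in2\mathbb N^d$, $|s|,|t|\le m$ and $x\sim_{s\wedge t}x'$, then there is an $(s,t)$-path from $x$ to $x'$ for which:*

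*(i) each depth is used at most $C$ times;*

*(ii) the interior vertices $z_l$ belong to $Z$, and $\sum_l\omega(z_l)^{-1/2}\le C$.*

*Proof.* Write $2m,2s,2t$ in place of $m,s,t$. Put $\kappa(\gamma)=\lfloor\gamma/(4d)\rfloor$ and $U_0=V_0=N_m$. For $\gamma\ge1$, let $U_\gamma,V_\gamma$ be the sets of Lemma 6 for $m+d\kappa(\gamma)$ and $\gamma$. For $\gamma\ge0$, let $W_\gamma$ be the set of Lemma 5 for $m$ and $\ell=9\gamma+9$. With $F_\gamma=U_\gamma\cup U_{\gamma+1}\cup W_\gamma$, we have

$$\#V_\gamma\le C2^{m-3\gamma/4},\qquad\#F_\gamma\le C2^{m+\gamma/4}.$$

For $0\le\gamma\le m$, take each point of

$$Z_\gamma=\langle V_\gamma,F_\gamma\rangle\cup\langle F_\gamma,V_\gamma\rangle$$

with multiplicity $\lceil2^{\gamma/4}\rceil$. Let $Z$ be the union of these sets, with multiplicities added. Their sum is at most $C2^{2m}\sum_\gamma2^{-\gamma/4}\le C2^{2m}$.

Let $\ell=\max_i|s_i-t_i|$ and $\gamma^*=\lfloor\ell/9\rfloor$. By symmetry, suppose that $\ell=s_i-t_i$ for some $i$. One step of depth 0 leads from $x$ into $\langle V_0,V_0\rangle$.

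For $\gamma=1,\dots,\gamma^*$, we go from $\langle V_{\gamma-1},V_{\gamma-1}\rangle$ to $\langle V_\gamma,V_\gamma\rangle$. To do so, apply Lemma 6 with the shapes $s+\kappa(\gamma)$ and $t+\kappa(\gamma)$ to the first component, and then to the second. This takes four steps of depth $2\kappa(\gamma)$. The first two new vertices are in $Z_{\gamma-1}$ and the last two are in $Z_\gamma$.

Do the same from $x'$. The two endpoints are in $\langle V_{\gamma^*},V_{\gamma^*}\rangle$. Their corresponding components are $\sim_{s\wedge t}$-equivalent, since every step preserves these cells. By Lemma 5, applied to one component after the other, six steps of depth 0 in $Z_{\gamma^*}$ join the endpoints.

Property (i) holds because $\kappa$ takes each value at most $4d$ times. Property (ii) holds because each $Z_\gamma$ accounts for a bounded number of vertices, and $\sum_\gamma2^{-\gamma/8}<\infty$. ∎

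**• The list $X''$**

For even $m$, let $N=N_m$ and let $Z$ be given by Lemma 7. The list $X=X''$ is the concatenation of three lists:

- the points $\langle u,v\rangle$, with $u,v\in N$, each taken once;
- the points $\langle u,z\rangle$, with $u\in N$ and $z\in Z$, each taken $\omega(z)$ times;
- the points $\langle z,v\rangle$, with $z\in Z$ and $v\in N$, each taken $\omega(z)$ times.

Its length is at most $C_34^m$. We take the largest even $m$ with $C_34^m\le n/3$.

For a point $z$ of one of the three lists, let $\delta(z)\in\mathbb R^X$ be the weight vector which averages its copies in that list. If there are $\omega$ copies, then $|\delta(z)|=\omega^{-1/2}$.

**• Weights adapted to two shapes**

We show that for each $x\in\mathbb D$ there is $\nu\in\mathbb R^X$ such that, for every bounded $g$,

$$|\nu\cdot g-g(x)|\le C\min\Big\{\sum_{k\ge0}\|\operatorname{osc}_{s+k}g\|_\infty,\ \sum_{k\ge0}\|\operatorname{osc}_{t+k}g\|_\infty\Big\},\tag{14}$$

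$$|\nu|\le C\sqrt{D/n}.\tag{15}$$

The vector $\nu$ plays the role that $K_\beta+K_\gamma-K_\beta*K_\gamma$ would play for two kernels in the white noise model.

Rounding the entries of the shapes up to multiples of 4 strengthens (14) and multiplies $D$ by at most $2^{3d}$. We may therefore write the two shapes as $2s$ and $2t$, with $s,t\in2\mathbb N^d$. For $c_0$ small enough, $j=\max(|s|,|t|)\le m$. Put $\theta=2^{j-m}$, so that $\theta\le C\sqrt{D/n}$.

Write $x=\langle u,v\rangle$. Draw $u_1$ and $u_4$ independently, uniformly among the points of $N$ with $u_1\sim_su$ and $u_4\sim_tu$. Then draw $u_2,u_3\in N$ with $u_2\sim_tu_1$ and $u_3\sim_su_4$, in one of two ways.

*Case A: $|s\vee t|\le m$.* The $t$-cell of $u_1$ meets the $s$-cell of $u_4$ in an $(s\vee t)$-cell. Draw $u_2=u_3$ uniformly among its points in $N$. By the net property, the digits of $u_4$ in the positions $(t_i,s_i]$ are jointly uniform. Hence, given $u_1$, the point $u_2$ is uniform among the points of $N$ in the $t$-cell of $u_1$.

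*Case B: $|s\vee t|>m$.* Draw $u_2$ and $u_3$ separately, each uniformly subject to its constraint. An $(s\vee t)$-cell contains at most $2^\tau$ points of $N$, so $\mathbb P(u_1\sim_tz)\le\theta$ for every $z$. It follows that $\mathbb P(u_2=z)\le\theta^2$. Similarly, $\mathbb P(u_3=z)\le\theta^2$.

In both cases, each $u_k$ takes any given value with probability at most $\theta$. Draw $v_1,\dots,v_4$ from $v$ in the same way, independently of the $u_k$. Consider the closed path

$$x\sim_{2s}\langle u_1,v_1\rangle\sim_{2t}\langle u_2,v_2\rangle\leadsto\langle u_2,v_3\rangle\leadsto\langle u_3,v_3\rangle\sim_{2s}\langle u_4,v_4\rangle\sim_{2t}x.$$

In Case A the two arrows are omitted. In Case B each arrow moves one component along a path from Lemma 7, fixed in advance for each pair of endpoints, and leaves the other component unchanged. The displayed vertices other than $x$ are taken in the first list. The interior vertices of the two arrows are taken in the second and third lists respectively.

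We obtain a random $(2s,2t)$-path $x=z_0,z_1,\dots,z_k,z_{k+1}=x$ which uses each depth at most $C$ times. Its first step has type $2s$ and its last step has type $2t$. Put

$$\widetilde\nu=\delta(z_1)+\sum_{l\ge1:\ z_l\to z_{l+1}\text{ of type }2s}\big(\delta(z_{l+1})-\delta(z_l)\big),\qquad\nu=\mathbb E\widetilde\nu.$$

Then $\widetilde\nu\cdot g-g(x)$ is the sum of the increments of $g$ over the steps of type $2s$. Because the path is closed, it is also minus the sum over the steps of type $2t$. These two expressions prove (14).

For (15), note that the coefficient of each $\delta(z_l)$ in $\widetilde\nu$ is $-1$, 0 or 1. The vectors $\delta(z_l)$ are nonnegative, so

$$|\nu|\le\Big|\mathbb E\sum_{l=1}^k\delta(z_l)\Big|.$$

Each displayed vertex $z$ has two independent components, and so takes any value with probability at most $\theta^2$. Hence $|\mathbb E\delta(z)|\le\theta$.

In Case B, let $\eta$ be the sum of the $\delta(z_l)$ over the interior of the first arrow. By Lemma 7(ii), $|\eta|\le C$. Different values of $u_2$ give disjoint supports, and therefore

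$$|\mathbb E\eta|^2=\sum_{z}\mathbb P(u_2=z)^2\,\big|\mathbb E(\eta\mid u_2=z)\big|^2\le C\theta^2.$$

The second arrow is treated by conditioning on $v_3$. This proves (15).

**• The seminorms**

Return to the original shapes $s,t$. Choose one $x\in\mathbb D$ in each $(s\vee t)$-cell, with its vector $\nu_x$, using the same choices for $(s,t)$ and $(t,s)$. Define

$$T_{s,t}(y)=\max_x|\nu_x\cdot y|.$$

Property (a) follows from (14). Also by (14), we have $\nu_x\cdot g=g(x)$ for $g\in\mathcal C_s$ and for $g\in\mathcal C_t$. Hence $T_{s,t}(u)=\|u\|_\infty$ on $\mathcal C_s+\mathcal C_t$, which gives (b). Finally, (c) follows from (15), since there are at most $D^2$ vectors $\nu_x$. ∎

## 8 Proofs of the lemmas

**Proof of Lemma 1.** The projection $\Pi_s$ is a tensor product of univariate projections onto nested spaces. Each of these acts interval by interval, as a rescaled copy of one fixed polynomial projection. This gives (i). Part (ii) follows by rescaling from the equivalence of norms on polynomials of bounded degree, applied to $g$ and its gradient.

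For (iii) we use Whitney's theorem with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Chapter 6). On an interval $I$, the distance in $L_q(I)$ from $g$ to the polynomials of degree less than $r$ is at most

$$C(r)\Big(\frac1{|I|}\int_0^{|I|/r}\|\Delta_h^rg\|_q^q\,dh\Big)^{1/q}.$$

The differences are taken inside $I$, and the average is replaced by a supremum if $q=\infty$. Sum over the intervals of direction $i$ and integrate over the other variables. The univariate projection in direction $i$ then has error at most $CL_ib_i^{-\beta_is_i}$. Telescoping over the $d$ directions proves (iii). ∎

**Proof of Lemma 2.** Put $c=(\max_ib_i)^{-R}$. The first assertion is immediate. If $s_i^j>0$, let $j'<j$ be the last step at which coordinate $i$ was increased. Then

$$L_ib_i^{-\beta_is_i^j}=b_i^{-\beta_i}B_{j'}\ge cB_j.$$

If $s_i^l>s_i^j$, this bound at step $l$ and the inequality $L_ib_i^{-\beta_is_i^j}\le B_j$ give

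$$b_i^{s_i^l-s_i^j}\le\big(B_j/(cB_l)\big)^{1/\beta_i}.$$

This inequality is trivial if $s_i^l=s_i^j$. The product over $i$ gives the last assertion. ∎

**Proof of Lemma 3.** By Lemma 2, $B_l\to0$, so all the coordinates of $s^l$ tend to infinity. Since $f$ is continuous, we have the uniformly convergent expansion

$$f-\Pi_{s^j}f=\sum_{l>j}g_l,\qquad g_l=\Pi_{s^l}f-\Pi_{s^{l-1}}f\in\mathcal P_{s^l}.$$

Let $p^*=\max(p,q)$. By Lemmas 1 and 2,

$$\|g_l\|_{p^*}\le CD_l^{1/q-1/p^*}B_l.$$

By Lemma 1(ii), for every $k\ge0$,

$$\|\operatorname{osc}_{s^j+k}g_l\|_{p^*}\le\|\operatorname{osc}_{s^j}g_l\|_{p^*}\le C(D_l/D_j)^{1/p^*}\|g_l\|_{p^*}.$$

For $k\ge l-j$ we have $s^j+k\ge s^l+(k-l+j)$. The left side is then also at most $C2^{-(k-l+j)}\|g_l\|_{p^*}$. Summing over $k$ and using Lemma 2, we obtain

$$\|g_l\|_{(s^j)}\le C(1+l-j)(D_l/D_j)^{1/q}D_j^{1/q-1/p^*}B_l\le C(1+l-j)2^{-\varepsilon(l-j)}a_j.$$

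The sum over $l>j$ is at most $Ca_j$. ∎

**Proof of Lemma 4.** In this proof the constants do not depend on $K$. Let $u\in\mathcal P_s+\mathcal P_t$, and put $Q=\Pi_tu$ and $P=u-Q$. By Lemma 1(i), $\Pi_t$ maps $\mathcal P_s$ into itself. Hence

$$P\in\mathcal P_s,\qquad Q\in\mathcal P_t,\qquad\|P\|_p+\|Q\|_p\le C\|u\|_p.$$

Let $P_0\in\mathcal C_{s+K}$ and $Q_0\in\mathcal C_{t+K}$ be the cell averages of $P$ and $Q$ for Lebesgue measure. By Lemma 1(ii),

$$\|P-P_0\|_{(s+K)}+\|Q-Q_0\|_{(t+K)}\le C2^{-K}\|u\|_p.$$

Write $T=T_{s+K,t+K}$. We apply Proposition 1(b) to $P_0+Q_0$, and then Proposition 1(a) to $P-P_0$ and $Q-Q_0$, each with its own shape. This gives

$$\|u\|_p\le T(P_0+Q_0)+C2^{-K}\|u\|_p\le T(u)+C2^{-K}\|u\|_p.$$

It suffices to choose $K$ such that the last coefficient is at most $1/2$. ∎

## Appendix: Margulis inequality

Consider the 8-regular graph on $(\mathbb Z/m)^2$ generated by the maps $v\mapsto G_k^2v$ and $v\mapsto G_k^2v+e_k$, $k=1,2$, and their inverses. Its spectral gap is bounded below by an absolute constant (Margulis, 1973; Gabber and Galil, 1981; see Hoory et al., 2006, Section 8).

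We need the following consequence. There is an absolute constant $C$ such that, for all $m\ge1$, all real functions $F$ on $(\mathbb Z/m)^2$ with mean $\overline F$, and all $v_1,v_2\in(\mathbb Z/m)^2$,

$$\|F-\overline F\|_2^2\le C\sum_{k=1}^2\Big(\|F(\cdot+e_k)-F\|_2^2+\|F(G_k\cdot+v_k)-F\|_2^2\Big).\tag{16}$$

For $v_1=v_2=0$, this follows from the spectral gap and the triangle inequality. In general, apply that case to the function $F^*$ whose Fourier coefficients are the moduli of those of $F$. Replacing $F$ by $F^*$ changes neither the left side nor the translation terms. The Fourier coefficients of $F^*(G_k\cdot)$ are the moduli of those of $F(G_k\cdot+v_k)$. Parseval's identity therefore gives

$$\|F^*(G_k\cdot)-F^*\|_2\le\|F(G_k\cdot+v_k)-F\|_2,$$

which proves (16).

## References

Adcock, B. and Gupta, A. (2026). Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples. arXiv:2604.07660.

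Bertin, K. (2005). Sharp adaptive estimation in sup-norm for d-dimensional Hölder classes. *Math. Methods Statist.*, 14:267–298.

Dai, F. and Temlyakov, V. (2023). Universal discretization and sparse sampling recovery. arXiv:2301.05962.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM J. Numer. Anal.*, 46:1519–1553.

Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.*, 22:407–420.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608–1632.

Halton, J. H. (1960). On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numer. Math.*, 2:84–90.

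Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561.

Jahn, T., Ullrich, T., and Voigtlaender, F. (2023). Sampling numbers of smoothness classes via $\ell^1$-minimization. *J. Complexity*, 79. arXiv:2212.00445.

Kerkyacharian, G., Lepski, O., and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 121:137–170.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.*, 43:1178–1242.

Lepski, O. V. and Levit, B. Y. (1998). Adaptive minimax estimation of infinitely differentiable functions. *Math. Methods Statist.*, 7:123–156.

Maillard, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.

Margulis, G. A. (1973). Explicit constructions of expanders. *Problemy Peredachi Informatsii*, 9(4):71–80.

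Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 23(6):1–11.

Sobol', I. M. (1967). On the distribution of points in a cube and the approximate evaluation of integrals. *USSR Comput. Math. Math. Phys.*, 7(4):86–112.

Temlyakov, V. N. (1988). Approximation by elements of a finite-dimensional subspace of functions from various Sobolev or Nikol'skii spaces. *Mat. Zametki*, 43:770–786.

Temlyakov, V. N. (2018). Universal discretization. *J. Complexity*, 47:97–109.

Temlyakov, V. N. (2023). On universal sampling recovery in the uniform norm. arXiv:2307.04017.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774.
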